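\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ZZ{\mathbb{Z}}
\def\GG{\mathbb{G}}
\def\RR{\mathbb{R}}
\def\V{\mathcal{V}}
\def\kk{\mathbf{k}}
\def\jj{\mathbf{j}}
\def\dd{\,{\rm d}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{Weak Convergence of Empirical Processes from Rates in the One-Dimensional Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that Donsker's theorem follows from a rate in the ordinary central limit theorem, whatever the dependence between the observations. If the marginal distribution functions are H\"older continuous and, for some $\delta>0$, each H\"older function satisfies the central limit theorem with error $O(n^{-\delta})$, then the empirical process on $\RR^d$ converges weakly. No moment inequality is assumed, and the constant in the error may depend on the function in any way. For continuous test functions and arbitrary marginals, an error $O((\log n)^{-a})$ with $a>4d$ is enough. A stationary, ergodic, pairwise independent sequence shows that $a=4d$ is not. The results cover functions of bounded $p$-variation, $p<2$, and the bootstrap. They give the multivariate empirical central limit theorem for nonuniformly expanding maps whose return time has more than two moments.\\

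\noindent {\bf Running title}: From Berry--Esseen bounds to Donsker's theorem
\newline
\noindent {\bf MSC2020 Subject classification}: Primary 60F17; secondary 60F05, 37A50, 62G09.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be random vectors in $\RR^d$ with common law $P$, and let
\begin{equation*}
\GG_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\{g(X_i)-Pg\},\qquad Pg=\int g\dd P,
\end{equation*}
be their empirical process. The indicators of the orthants $(-\infty,t]$ give the classical process $\{\GG_n(t),\ t\in\RR^d\}$. A proof of weak convergence usually has two parts, a central limit theorem (CLT) for each fixed function and a separate argument for tightness. We use the conventions of Van der Vaart and Wellner (1996) on weak convergence and outer expectations.\\

For dependent data, tightness is normally the harder part. It is obtained from a moment or exponential inequality that becomes stronger as the function becomes smaller, and this inequality has to be established anew for each kind of dependence. For mixing sequences, see Billingsley (1968), Andrews and Pollard (1994), Rio (2000) and, most recently, Dedecker, Kroll, Merlev\`ede and Wendler (2026). The closest predecessor of our work is the criterion of Dehling, Durieu and Voln\'y (2009). It asks for a CLT for Lipschitz functions together with a fourth moment bound that depends in a prescribed way on the $L_1$ and Lipschitz norms. Its multivariate versions, due to Dehling and Durieu (2011) and Durieu and Tusche (2014), need moments of an order that grows with $d$, and correspondingly fast decay of multiple correlations.

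Radulovi\'c and Wegkamp (2017) took a different view and looked for implications that are valid under any dependence. They proved that convergence of the classical process on the line carries over to functions of bounded variation, and likewise for the bootstrap. Radulovi\'c, Wegkamp and Zhao (2017) treat the multivariate case. In these results tightness of the classical process is an assumption.\\

We prove that this tightness is itself a consequence of one-dimensional information, again under any dependence. It suffices that the CLT holds for each test function with an error $O(n^{-\delta})$, however small $\delta>0$ is. Such bounds of Berry--Esseen type are often known under much weaker dependence conditions than higher moment inequalities, and they do not involve the dimension. For continuous test functions we find the exact order of the error that is needed: $(\log n)^{-a}$ suffices for $a>4d$ and fails for $a=4d$.

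The proof rests on two lemmas. The first is a uniform boundedness principle for errors in the CLT. The second bounds the $\ell_4$ norm of a random vector, with no dependence on its dimension, in terms of how close its one-dimensional projections are to Gaussian ones. Several classical ideas enter. Averaging a characteristic functional over random test functions goes back to Minlos (1959), where it controls Hilbert norms. Random signs on the cells of a partition are used by Rio (2000, Chapter 7), and chaining through Lipschitz approximations by Dehling, Durieu and Voln\'y (2009). The logarithm in our counterexample comes from the Hilbert matrix, as it does in Menshov's divergent orthogonal series and in Kwapie\'n and Pe{\l}czy\'nski (1970).\\

Section 2 states the two convergence theorems and the counterexample, and applies the first theorem to dynamical systems. Section 3 deals with the bootstrap. The theorems are proved in Section 4, and the appendix records the facts about the Hilbert matrix that we need.

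\section{Main results}

For $g:\RR\to\RR$ and $1\le p<2$, let
\begin{equation*}
v_p(g)=\sup_{x_0<\cdots<x_k}\Big(\sum_{i=1}^k|g(x_i)-g(x_{i-1})|^p\Big)^{1/p}.
\end{equation*}
Our indexing class on $\RR^d$ is
\begin{equation*}
\V_p=\big\{x\mapsto g_1(x_1)\cdots g_d(x_d):\ \|g_l\|_\infty\le1,\ v_p(g_l)\le1,\ l=1,\ldots,d\big\}.
\end{equation*}
It contains the indicators of all orthants. For $d=p=1$ it is the class of functions of bounded variation studied by Radulovi\'c and Wegkamp (2017). The restriction $p<2$ is needed even for independent observations, see Dudley (1992).

We fix a probability measure $P$ on $\RR^d$ and consider any sequence of random signed measures $\ZZ_n$ of the following form.
\begin{itemize}
\item[A1:] $\ZZ_n=c_n(Q_n-P)$, \textit{where $Q_n$ is a random finite nonnegative measure on $\RR^d$ and $0<c_n=O(n^\gamma)$ for some $\gamma>0$.}
\end{itemize}
The main example is $\ZZ_n=\GG_n$, but triangular arrays, random fields and weighted samples are covered as well. We write $\ZZ_n(f)=\int f\dd\ZZ_n$.

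A bounded Borel function $f$ \emph{satisfies the CLT} if $\ZZ_n(f)$ converges in law to $N(0,\sigma^2(f))$ for some $\sigma(f)\ge0$. It satisfies the CLT \emph{at rate} $\rho_n$ if, in addition,
\begin{equation}\label{rate}
\sup_{|t|\le1}\big|\EE e^{it\ZZ_n(f)}-e^{-t^2\sigma^2(f)/2}\big|=O(\rho_n).
\end{equation}
Nothing is assumed about the way in which the constant depends on $f$.

\begin{theorem}\label{holder}
Assume A1, and that the $d$ marginal distribution functions of $P$ are H\"older continuous. Suppose that there is $\delta>0$ such that every bounded H\"older function, of any exponent, satisfies the CLT at rate $n^{-\delta}$. Then, for each $1\le p<2$, $\{\ZZ_n(g),\ g\in\V_p\}$ converges weakly in $\ell^\infty(\V_p)$ to a tight centered Gaussian process.
\end{theorem}

If we test against the space $C_0$ of continuous functions vanishing at infinity, then $P$ may be arbitrary and a logarithmic rate is enough. Put
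\begin{equation*}
a_p=\max\Big\{4,\ \frac{2p}{2-p}\Big\},
\end{equation*}
so that $a_p=4$ for $1\le p\le4/3$.

\begin{theorem}\label{cont}
Assume A1 and let $1\le p<2$. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] For some $a>d\,a_p$, every $f\in C_0$ satisfies the CLT at rate $(\log n)^{-a}$.
\item[(ii)] Every $f\in C_0$ satisfies the CLT, and
\begin{equation*}
\sup_{f\in C_0,\ \|f\|_\infty\le1}\big|\EE e^{i\ZZ_n(f)}-e^{-\sigma^2(f)/2}\big|=o\big((\log n)^{-d\,a_p}\big).
\end{equation*}
\end{itemize}
Then $\{\ZZ_n(g),\ g\in\V_p\}$ converges weakly in $\ell^\infty(\V_p)$ to a tight centered Gaussian process.
\end{theorem}

\paragraph{Remark.}
Condition (\ref{rate}) follows from a bound $O(\rho_n)$ in the Prokhorov or the bounded Lipschitz distance. A bound $O(\rho_n)$ in the Kolmogorov distance gives (\ref{rate}) with an extra factor $\sqrt{\log(1/\rho_n)}$, which is harmless in Theorems \ref{holder} and \ref{cont}(i). In these two results the rate is only needed for functions with $\sigma(f)>0$, provided that all test functions satisfy the CLT and $\sigma(f)>0$ for some Lipschitz $f\in C_0$. Indeed, the complement of a proper subspace is nonmeager, which is all that Lemma \ref{uniform} below requires.\\

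The exponent in Theorem \ref{cont} is the right one.

\begin{theorem}\label{sharp}
Let either
\begin{itemize}
\item[(a)] $d\ge1$, $p=1$ and $a=4d$, or
\item[(b)] $d=1$, $4/3<p<2$ and $0<a<a_p$.
\end{itemize}
There is a stationary ergodic sequence of pairwise independent vectors $X_i$, uniform on $[0,1]^d$, with the following properties. For $\ZZ_n=\GG_n$, every bounded Borel function $f$ satisfies the CLT at rate $(\log n)^{-a}$, uniformly over $\|f\|_\infty\le1$. If ${\rm Var}f(X_1)>0$, the same rate holds in the Kolmogorov distance. Nevertheless, $\GG_n$ does not converge weakly in $\ell^\infty(\V_p)$ to a tight limit. In case (a), neither does the classical process $\{\GG_n(t),\ t\in\RR^d\}$.
\end{theorem}

Thus for the classical process, and for all $p\le4/3$, one cannot take $a=4d$ in (i) or replace $o$ by $O$ in (ii). On the line, $a_p$ is the critical exponent for every $p<2$. We do not know whether $d\,a_p$ is critical when both $d\ge2$ and $p>4/3$.

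To see how the theorems are used, take a stationary sequence with $\alpha$-mixing coefficients $O(n^{-r})$, $r>1$. Bernstein's method, with blocks of length $n^{1/2-\varepsilon}$ and gaps of length $n^{1/2-2\varepsilon}$, gives a power rate for every bounded function. So Theorem \ref{cont} recovers the empirical CLT of Rio (2000, Chapter 7) with no further work.

For an application outside the mixing framework, let $T$ be a nonuniformly expanding map of order $r$ on a bounded metric space $\mathcal X$, as defined in Antoniou and Melbourne (2019, Section 2), with its absolutely continuous invariant probability measure. Such a map induces a uniformly expanding map with full branches, and the order $r$ means that the return time lies in $L_r$.

\begin{corollary}\label{maps}
Let $T$ be nonuniformly expanding of order $r>2$. Let $v:\mathcal X\to\RR^d$ be a H\"older map whose coordinates have H\"older continuous distribution functions, and put $X_i=v\circ T^i$. Then, for every $d$ and every $p<2$, $\GG_n$ converges weakly in $\ell^\infty(\V_p)$ to a tight centered Gaussian process.
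\end{corollary}
\begin{proof}
Antoniou and Melbourne (2019, Theorem 2.2 in the arXiv version) prove that the polygonal partial sum process of any centered H\"older observable is within Prokhorov distance $O(n^{-(r-2)/(4r)})$ of a multiple of Brownian motion in $C[0,1]$. All H\"older exponents are covered, since the exponent in their distortion condition can be lowered at will. Apply this to $f\circ v-Pf$ and use Theorem \ref{holder}.
\end{proof}

The same proof applies to the nonuniformly hyperbolic maps treated in that paper. The threshold $2$ cannot be lowered. The intermittent map of the interval with parameter $1/2$ has every order $r<2$, and the CLT with norming $\sqrt n$ fails for $f(x)=x$, see Gou\"ezel (2004). For intermittent maps with parameter below $1/2$ and $v(x)=x$, convergence of the classical process is due to Dedecker (2010). We know of no earlier result that reaches every order $r>2$ when $d\ge2$. On the other hand, Dehling, Durieu and Voln\'y (2009) allow a logarithmic modulus of continuity for the distribution function, which Theorem \ref{holder} does not.

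\section{Bootstrap}

The covariance of the limit is rarely known, so in practice its law is estimated by resampling. Here too it is enough to study one function at a time. Let $P_n$ be the empirical measure of $X_1,\ldots,X_n$. Let $P_n^*$ be that of a bootstrap sample of size $m_n=O(n)$, produced by any mechanism, and put
\begin{equation*}
\GG_n^*=\sqrt{m_n}\,(P_n^*-P_n).
\end{equation*}
We write $\EE^*$ for expectation given the data. For a tight element $\GG$ of $\ell^\infty(\V_p)$, let
\begin{equation*}
d_{BL}^*(\GG_n^*,\GG)=\sup_H|\EE^*H(\GG_n^*)-\EE H(\GG)|,
\end{equation*}
where $H$ ranges over the $1$-Lipschitz functions on $\ell^\infty(\V_p)$ that are bounded by $1$. The unconditional version is denoted by $d_{BL}$.

\begin{theorem}\label{boot}
Let $\ZZ_n=\GG_n$ satisfy the assumptions of Theorem \ref{holder} or of Theorem \ref{cont}(i), with the corresponding rate $\rho_n$, and let $\GG$ be its limit. Suppose that for each test function $f$ of that theorem
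\begin{equation}\label{bootrate}
\sup_{|t|\le1}\EE\big|\EE^*e^{it\GG_n^*(f)}-e^{-t^2\sigma^2(f)/2}\big|=O(\rho_n).
\end{equation}
Then $d_{BL}^*(\GG_n^*,\GG)\to0$ in outer probability.
\end{theorem}

For long blocks, a rate in the scalar invariance principle already implies (\ref{bootrate}). Cut the first $kb$ observations into $k$ consecutive blocks of length $b=\lfloor n/k\rfloor$. The disjoint block bootstrap draws $k$ of these blocks with replacement.

\begin{corollary}
Let $P$ have H\"older continuous marginal distribution functions and let $0<\varepsilon<\delta\le1/2$. Suppose that for every bounded H\"older function $f$ the polygonal partial sum process of $f(X_i)-Pf$ is within Prokhorov distance $O(n^{-\delta})$ of $\sigma(f)$ times Brownian motion. Then the disjoint block bootstrap with $k=\lfloor n^\varepsilon\rfloor$ blocks satisfies $d_{BL}^*(\GG_n^*,\GG)\to0$ in outer probability, for every $p<2$. In particular, this holds in the setting of Corollary \ref{maps} when $\varepsilon<(r-2)/(4r)$.
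\end{corollary}
\begin{proof}
Let $S_1,\ldots,S_k$ be the block sums of $f-Pf$ and let $N_l$ count how often block $l$ is drawn. Then
\begin{equation*}
\GG_n^*(f)=(kb)^{-1/2}\sum_{l=1}^k(N_l-1)S_l+O(kn^{-1/2}),\qquad \sum_{l=1}^k|N_l-1|\le2k.
\end{equation*}
By Strassen's coupling theorem there are independent standard normal variables $\zeta_l$ such that $\max_l|S_l-\sigma(f)\sqrt b\,\zeta_l|=O(n^{1/2-\delta})$ outside an event of probability $O(n^{-\delta})$. We may take the $N_l$ independent of the data and the $\zeta_l$. Outside that event, $\GG_n^*(f)$ is within $O(kn^{-\delta})$ of $\sigma(f)k^{-1/2}\sum_l(N_l-1)\zeta_l$. This is Efron's bootstrap for $k$ normal variables. By Lyapunov's bound and the convergence of the sample variance, its conditional characteristic function is within $O(k^{-1/2})$ of $e^{-t^2\sigma^2(f)/2}$ in $L_1$, uniformly in $|t|\le1$. Hence (\ref{rate}) and (\ref{bootrate}) hold with $\rho_n=n^{-\min(\delta-\varepsilon,\varepsilon/2)}$, and Theorem \ref{boot} applies.
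\end{proof}

\section{Proofs for Theorems \ref{holder}, \ref{cont}, \ref{sharp} and \ref{boot}}

Throughout, $n\ge3$, the letters $c,C$ denote positive constants that may change from line to line, and $q=p/(p-1)\in(2,\infty]$. We set
\begin{equation*}
\varphi_n(f)=\EE e^{i\ZZ_n(f)},\qquad \varphi(f)=e^{-\sigma^2(f)/2}.
\end{equation*}
If every member of a linear space satisfies the CLT, then by the Cram\'er--Wold device the finite dimensional laws of $\ZZ_n$ on that space converge to those of a linear centered Gaussian process $\ZZ$. In particular, $\sigma$ is a Hilbertian seminorm there.

The first lemma makes the rate uniform on a slowly shrinking ball. Baire's theorem gives uniformity near some function $f_0$. Since $\varphi_n-\varphi$ is not linear, an additional argument is needed to move from $f_0$ to the origin.

\begin{lemma}[Uniformity Lemma]\label{uniform}
Let $E$ be a Banach space of bounded Borel functions with $\|f\|_\infty\le\|f\|_E$, and let $0<\rho_n\le1$, $\rho_n\to0$. Suppose that every $f\in E$ satisfies the CLT, and that (\ref{rate}) holds on a nonmeager subset of $E$. Then $\sigma(f)\le C\|f\|_E$. Moreover, for each even integer $r\ge2$ there are $c,C$ such that, for all $n$,
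\begin{equation*}
|\varphi_n(h)-\varphi(h)|\le C\rho_n\qquad\text{whenever }\|h\|_E\le c\rho_n^{1/r}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $E_M$ be the set of $f$ with $\sigma(f)\le M$ and $|\varphi_n(tf)-\varphi(tf)|\le M\rho_n$ for all $n$ and $|t|\le1$. This set is closed. Indeed, let $f_i\in E_M$ converge to $f$, and pass to a subsequence with $\sigma(f_i)\to s$. By dominated convergence, $|\varphi_n(tf)-e^{-t^2s^2/2}|\le M\rho_n$, and letting $n\to\infty$ shows that $s=\sigma(f)$. By assumption the union of the $E_M$ is nonmeager, so some $E_M$ contains a closed ball with center $f_0$ and radius $\varepsilon>0$. The seminorm $\sigma$ is bounded on this ball, which gives the first claim.

Put $\tau=\rho_n^{1/r}/r$ and
\begin{equation*}
K(y)=(2-2\cos y)^{r/2}=\sum_{|j|\le r/2}b_je^{ijy}.
\end{equation*}
Then $0\le K(y)\le y^r$ and $b_0>0$. Define
\begin{equation*}
S_n(h)=\EE\big[e^{i\ZZ_n(h)}K(\tau\ZZ_n(f_0))\big]=\sum_{|j|\le r/2}b_j\varphi_n(h+j\tau f_0),
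\end{equation*}
and define $S(h)$ in the same way from $\ZZ$ and $\varphi$. Let $\|h\|_E\le\varepsilon\tau$. For $j\ne0$ we have $h+j\tau f_0=j\tau f$, where $f=f_0+h/(j\tau)\in E_M$ and $|j\tau|\le1$. Therefore
\begin{equation}\label{Sn}
\big|S_n(h)-S(h)-b_0\{\varphi_n(h)-\varphi(h)\}\big|\le C\rho_n.
\end{equation}
Now $S(0)\le\tau^r\,\EE\ZZ(f_0)^r\le C\rho_n$, so (\ref{Sn}) with $h=0$ gives $S_n(0)\le C\rho_n$. As $K\ge0$, we have $|S_n(h)|\le S_n(0)$ and $|S(h)|\le S(0)$. A second application of (\ref{Sn}) completes the proof.
\end{proof}

The next lemma takes the place of a moment inequality. Its constant does not depend on the dimension.

\begin{lemma}[Comparison Lemma]\label{compare}
Let $D$ be any random vector in $\RR^m$. Let $W$ be a centered Gaussian vector in $\RR^m$ whose covariance matrix has trace at most $1/4$ and largest eigenvalue $\lambda$. Suppose that $0<\tau\le1$ and
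\begin{equation*}
|\EE\cos\langle u,D\rangle-\EE\cos\langle u,W\rangle|\le\eta\tau^4\qquad\text{whenever }\|u\|_\infty\le4\tau.
\end{equation*}
Then $\EE\min(\|D\|_q,1)\le C(\eta+\lambda)^{1/a_p}$, with an absolute constant $C$.
\end{lemma}
\begin{proof}
We may assume $\eta\le1$. Put $s(y)=(\sin y)/y$ and $A(x)=\prod_js(x_j)$. Then $A(x)=\EE\cos\langle U,x\rangle$ for $U$ uniform on $[-1,1]^m$. This gives $1-A(x)\le\|x\|_2^2/6$, and so
\begin{equation*}
\bar A:=\EE A(\tau W)\ge1-\tau^2/24>0.95.
\end{equation*}
We test both vectors against
\begin{equation*}
\Phi(x)=A(x)^4-A(2x)+800\,(A(x)-\bar A)^2.
\end{equation*}
The quadratic terms of $A(x)^4$ and $A(2x)$ cancel, and what remains measures $\|x\|_4^4$.

\emph{Upper bound.} Each of $A(x)$, $A(x)^2$, $A(x)^4$ and $A(2x)$ is an average of functions $\cos\langle u,x\rangle$ with $\|u\|_\infty\le4$. Hence $\EE\Phi(\tau D)\le\EE\Phi(\tau W)+C\eta\tau^4$. From $|s(y)^4-s(2y)|\le Cy^4$ and $|s|\le1$ we get $|A(x)^4-A(2x)|\le C\|x\|_4^4$, while $\EE\|W\|_4^4=3\sum_j(\EE W_j^2)^2\le\lambda$. Since $|s'(y)|\le|y|$, the Gaussian Poincar\'e inequality yields
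\begin{equation*}
{\rm Var}\,A(\tau W)\le\tau^2\lambda\,\EE\|(\nabla A)(\tau W)\|_2^2\le\tau^4\lambda.
\end{equation*}
Altogether,
\begin{equation}\label{Phi}
\EE\Phi(\tau D)\le C\tau^4(\eta+\lambda).
\end{equation}

\emph{Lower bound.} If $A(x)\le0.9$, then $\Phi(x)\ge-1+800(0.05)^2=1$. If $A(x)>0.9$, then $|x_j|<1$ for all $j$, because $|s(y)|\le\sin1<0.9$ for $|y|\ge1$. For $|y|<\pi$,
\begin{equation*}
\log s(y)=-\sum_{k\ge1}\frac{\zeta(2k)}{k\pi^{2k}}\,y^{2k}=-\frac{y^2}6-\frac{y^4}{180}-\cdots.
\end{equation*}
Thus $s(y)\le e^{-y^2/6}$ and $0<s(2y)\le s(y)^4e^{-y^4/15}$ for $|y|<1$. Consequently, $A(x)>0.9$ implies
\begin{equation*}
\|x\|_2^2\le6\log\frac1{A(x)}\le7(1-A(x))<1
\end{equation*}
and
\begin{equation*}
\Phi(x)\ge(0.9)^4\big(1-e^{-\|x\|_4^4/15}\big)\ge\|x\|_4^4/25.
\end{equation*}

\emph{Conclusion.} Let $\Omega_0=\{A(\tau D)>0.9\}$. By (\ref{Phi}) and the lower bounds,
\begin{equation*}
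\PP(\Omega_0^c)+\EE\big[\|D\|_4^4\,1_{\Omega_0}\big]\le C(\eta+\lambda),
\end{equation*}
and also
\begin{equation*}
\EE\big[\|D\|_2^2\,1_{\Omega_0}\big]\le7\tau^{-2}(1-\bar A+\eta\tau^4)\le8.
\end{equation*}
If $q\ge4$, then $a_p=4$ and we use $\|D\|_q\le\|D\|_4$. If $2<q<4$, we use $\|D\|_q\le\|D\|_2^{1-\theta}\|D\|_4^\theta$ with $\theta=2-4/q=4/a_p$, followed by H\"older's inequality.
\end{proof}

We will apply this lemma to partitions of unity, constructed so as to allow atoms. Let $F$ be a distribution function on $\RR$, and put $F(x,u)=F(x^-)+u\{F(x)-F(x^-)\}$ for $0\le u\le1$. For $k\ge0$ and $0\le j\le2^k$, define
\begin{equation*}
h_{k,j}(y)=(1-|2^ky-j|)_+,\qquad \psi_{k,j}(x)=\int_0^1h_{k,j}(F(x,u))\dd u.
\end{equation*}
Then $\sum_j\psi_{k,j}=1$. Since $F(x,u)$ is uniformly distributed under ${\rm d}F(x)\dd u$, we also have $0<\int\psi_{k,j}\dd F\le2^{-k}$.

Now let $\nu$ be a probability measure on $\RR^d$ with $P\le C\nu$. Carry out this construction for each marginal of $\nu$, and let $\psi_{\kk,\jj}(x)=\prod_l\psi^{(l)}_{k_l,j_l}(x_l)$. With $|\kk|=\max_lk_l$,
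\begin{equation}\label{pou}
\psi_{\kk,\jj}\ge0,\qquad\sum_\jj\psi_{\kk,\jj}=1,\qquad\int\psi_{\kk,\jj}\dd\nu\le2^{-|\kk|}.
\end{equation}
In one variable, let $\Pi_kg=\sum_j\bar g_{k,j}\psi_{k,j}$, where $\bar g_{k,j}=\int g\psi_{k,j}\dd F/\int\psi_{k,j}\dd F$. For $g\in\V_p$, we apply $\Pi_k$ to each factor. Finally, put
\begin{equation*}
M_{n,\kk}=\big\|(\ZZ_n(\psi_{\kk,\jj}))_\jj\big\|_q,\qquad K_n=\lceil(2\gamma+1)\log_2n\rceil.
\end{equation*}

\begin{lemma}\label{chain}
Assume A1. For $m<K_n$,
\begin{equation}\label{approx}
\sup_{g\in\V_p}|\ZZ_n(g-\Pi_mg)|\le C\sum_{m<|\kk|\le K_n}M_{n,\kk}+Cn^{-1/2}.
\end{equation}
Suppose moreover that all finite linear combinations of the $\psi_{\kk,\jj}$ satisfy the CLT and that
\begin{equation}\label{tail}
\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{m<|\kk|\le K_n}\EE\min(M_{n,\kk},1)=0.
\end{equation}
Then $\ZZ_n$ converges weakly in $\ell^\infty(\V_p)$ to a tight centered Gaussian process.
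\end{lemma}
\begin{proof}
First let $g$ be a function of one variable with $\|g\|_\infty\le1$ and $v_p(g)\le1$. For an interval $I$, let $S(I)$ be the set of $x$ such that $F(x,u)\in I$ for some $u$. If $I$ lies strictly to the left of $I'$, then $x\le x'$ for all $x\in S(I)$ and $x'\in S(I')$. Let $o_{k,j}$ be the oscillation of $g$ on $S(I_{k,j})$, where $I_{k,j}=((j-3)2^{-k},(j+3)2^{-k})$. These intervals fall into six families of disjoint intervals, so
\begin{equation*}
\sum_jo_{k,j}^p\le6.
\end{equation*}
Since $h_{k-1,i}$ is piecewise linear on the grid of level $k$, we have $\psi_{k-1,i}=\sum_jh_{k-1,i}(j2^{-k})\psi_{k,j}$. Hence, for $k\ge1$,
\begin{equation*}
\Pi_kg-\Pi_{k-1}g=\sum_je_{k,j}\psi_{k,j},\qquad e_{k,j}=\sum_ih_{k-1,i}(j2^{-k})(\bar g_{k,j}-\bar g_{k-1,i}).
\end{equation*}
Only indices with $|j-2i|\le1$ contribute. For these, both $\bar g_{k,j}$ and $\bar g_{k-1,i}$ are averages of values of $g$ on $S(I_{k,j})$. Thus $|e_{k,j}|\le o_{k,j}$. In the same way,
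\begin{equation}\label{rem}
|g-\Pi_kg|\le\sum_jo_{k,j}\psi_{k,j}.
\end{equation}
The two coefficients of $\Pi_0g$ are bounded by $1$.

Now let $g\in\V_p$ and $K=K_n$. Multiplying out the telescoping sums for the $d$ factors, we obtain
\begin{equation*}
\Pi_Kg-\Pi_mg=\sum_{m<|\kk|\le K}\sum_\jj e_{\kk,\jj}\psi_{\kk,\jj},\qquad\|(e_{\kk,\jj})_\jj\|_p\le6^d.
\end{equation*}
By H\"older's inequality, $|\ZZ_n(\Pi_Kg-\Pi_mg)|$ is bounded by the right side of (\ref{approx}). By (\ref{rem}),
\begin{equation*}
|g-\Pi_Kg|(x)\le w(x):=\sum_{l=1}^d\sum_jo^{(l)}_{K,j}\psi^{(l)}_{K,j}(x_l).
\end{equation*}
Assumption A1 therefore gives
\begin{equation*}
|\ZZ_n(g-\Pi_Kg)|\le c_n(Q_nw+Pw)=\ZZ_n(w)+2c_nPw.
\end{equation*}
The function $\psi^{(l)}_{K,j}(x_l)$ is the sum of the $2^{d-1}$ functions $\psi_{\kk,\jj}$ with $j_l=j$, where $k_l=K$ and the other entries of $\kk$ are zero. Hence $\ZZ_n(w)\le C\sum_{|\kk|=K}M_{n,\kk}$. Also $c_nPw\le Cn^\gamma2^{-K}2^{K/q}\le Cn^\gamma2^{-K/2}\le Cn^{-1/2}$. This proves (\ref{approx}).

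For fixed $m$, the process $\ZZ_n\circ\Pi_m$ is a fixed linear image of finitely many variables $\ZZ_n(\psi_{\kk,\jj})$. It therefore converges weakly to a centered Gaussian element $\ZZ^{(m)}$ of a finite dimensional subspace of $\ell^\infty(\V_p)$. By (\ref{approx}) and (\ref{tail}),
\begin{equation*}
\lim_{m\to\infty}\limsup_{n\to\infty}d_{BL}(\ZZ_n,\ZZ^{(m)})=0.
\end{equation*}
So the laws of the $\ZZ^{(m)}$ form a $d_{BL}$-Cauchy sequence on a separable Banach space. Their limit is tight and centered Gaussian, and its $d_{BL}$-distance to $\ZZ_n$ tends to zero. This is weak convergence, by Van der Vaart and Wellner (1996, Section 1.12).
\end{proof}

\subsection*{Proof of Theorem \ref{holder}.}

Let $\kappa\in(0,1]$ be a common H\"older exponent of the marginals $F_l$ of $P$. Put $\omega=\delta/(8\gamma+8\delta)$ and choose $\beta\in(0,1)$ with
\begin{equation}\label{beta}
\beta<\omega/a_p,\qquad (2\gamma+1)\beta<\delta/(2a_p).
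\end{equation}
Let $E$ be the Banach space of bounded H\"older functions of exponent $\kappa\beta$. Lemma \ref{uniform} with $r=8$ provides $\tau_n=cn^{-\delta/8}\le1$ and $\eta_n=Cn^{-\delta/2}$ such that
\begin{equation}\label{U}
|\varphi_n(h)-\varphi(h)|\le\eta_n\tau_n^4\qquad\text{whenever }\|h\|_E\le4\tau_n.
\end{equation}

We have assumed nothing about the limiting variance, so we first show that
\begin{equation}\label{var}
\sigma^2(f)\le C(Pf)^{2\omega}\qquad\text{if }f\ge0\text{ and }\|f\|_E\le1.
\end{equation}
With $s(y)=(\sin y)/y$ and $y^-=\max(-y,0)$, every real $y$ satisfies
\begin{equation*}
1-\cos y\le\sin y+2y^-+120\,(1-s(y))^2.
\end{equation*}
For $|y|\le1$ the last term is not needed, and for $|y|>1$ it exceeds $3$. Substitute $y=\tau_n\ZZ_n(f)$ and take expectations. By A1, $y^-\le\tau_nc_nPf$. By (\ref{U}), the other three expectations are within $C\tau_n^4$ of their values for $y=\tau_n\ZZ(f)$. For that choice, $\EE\sin y=0$ and $\EE(1-s(y))^2\le\EE y^4\le C\tau_n^4$. Hence
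\begin{equation*}
1-e^{-\tau_n^2\sigma^2(f)/2}\le2\tau_nc_nPf+C\tau_n^4.
\end{equation*}
As $\tau_n\sigma(f)$ is bounded, it follows that $\sigma^2(f)\le C(n^{\gamma+\delta/8}Pf+n^{-\delta/4})$ for all $n$. Taking $n$ of order $(Pf)^{-1/(\gamma+\delta)}$, or letting $n\to\infty$ if $Pf=0$, proves (\ref{var}).

Take $\nu=P$. The marginals are continuous, so $\psi_{\kk,\jj}(x)=\prod_lh_{k_l,j_l}(F_l(x_l))$. If $\|u\|_\infty\le1$, then $f_u=\sum_\jj u_\jj\psi_{\kk,\jj}$ satisfies $|f_u|\le1$ and
\begin{equation*}
|f_u(x)-f_u(y)|\le\min\big(2,\ C2^{|\kk|}|x-y|^\kappa\big)\le C2^{\beta|\kk|}|x-y|^{\kappa\beta}.
\end{equation*}
So there is $b_\kk=C2^{\beta|\kk|}\ge1$ such that $\|f_u\|_E\le b_\kk$ and $\sigma(f_u)\le b_\kk/2$ for all such $u$. Consider the vectors
\begin{equation*}
D=(\ZZ_n(\psi_{\kk,\jj})/b_\kk)_\jj,\qquad W=(\ZZ(\psi_{\kk,\jj})/b_\kk)_\jj.
\end{equation*}
The trace of the covariance matrix of $W$ is the average of $\sigma^2(f_u)/b_\kk^2$ over all sign vectors $u$, so it is at most $1/4$. If $u\ge0$ and $\|u\|_2\le1$, then Jensen's inequality and (\ref{pou}) give $(Pf_u)^2\le\sum_\jj u_\jj^2P\psi_{\kk,\jj}\le2^{-|\kk|}$. Splitting a general $u$ into its positive and negative parts and using (\ref{var}), we find that the largest eigenvalue is at most $C2^{-\omega|\kk|}$.

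By (\ref{U}), Lemma \ref{compare} applies with $\tau=\tau_n$ and $\eta=\eta_n$. It yields
\begin{equation*}
\EE\min(M_{n,\kk},1)\le b_\kk\,\EE\min(\|D\|_q,1)\le C2^{\beta|\kk|}\big(n^{-\delta/2}+2^{-\omega|\kk|}\big)^{1/a_p}.
\end{equation*}
The sum in (\ref{tail}) is therefore at most
\begin{equation*}
CK_n^d\,n^{(2\gamma+1)\beta-\delta/(2a_p)}+C\sum_{|\kk|>m}2^{(\beta-\omega/a_p)|\kk|}.
\end{equation*}
Thus (\ref{tail}) follows from (\ref{beta}). Linear combinations of the $\psi_{\kk,\jj}$ belong to $E$, and Lemma \ref{chain} completes the proof.

\subsection*{Proof of Theorem \ref{cont}.}

Let $E=C_0$ with the supremum norm. In both cases (\ref{U}) holds for some $\tau_n\le1$ and
\begin{equation}\label{eta}
\eta_n=o\big((\log n)^{-d\,a_p}\big).
\end{equation}
In case (i), apply Lemma \ref{uniform} with $r$ so large that $a(1-4/r)>d\,a_p$. In case (ii), take $\tau_n=1/4$. Lemma \ref{uniform} also shows that $\sigma$ is bounded on the unit ball of $C_0$; in case (ii) this ball serves as the nonmeager set.

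We use the little Grothendieck theorem, see Pisier (2012, Section 5). It states that for a bounded operator $T$ from $C(S)$, with $S$ compact, into a Hilbert space, there is a finite measure $\mu$ on $S$ with $\|Tf\|^2\le\int f^2\dd\mu$. Applied to the seminorm $\sigma(f-f(\infty))$ on the one-point compactification, it gives a finite measure $\mu$ on $\RR^d$ such that
\begin{equation}\label{mu}
\sigma^2(f)\le\int f^2\dd\mu,\qquad f\in C_0.
\end{equation}
We extend $\sigma$, $\varphi$ and $\ZZ$ to $L_2(\mu)$ by continuity.

Next we pass to bounded Borel functions $h$. Choose $h_i\in C_0$ with $\|h_i\|_\infty\le\|h\|_\infty$ and $h_i\to h$ almost everywhere for the finite measure $\mu+P+\sum_n2^{-n}\EE[Q_n/(1+Q_n(\RR^d))]$. Then $\ZZ_n(h_i)\to\ZZ_n(h)$ almost surely and $\sigma(h_i)\to\sigma(h)$. So (\ref{U}) holds for all Borel $h$ with $\|h\|_\infty\le4\tau_n$. For a general bounded $h\ne0$, let $k=\lceil\|h\|_\infty/\tau_n\rceil$. From $|e^{iky}-1|\le k|e^{iy}-1|$ we get
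\begin{equation*}
\EE|e^{i\ZZ_n(h)}-1|^2\le2k^2\{1-{\rm Re}\,\varphi_n(h/k)\}\le\sigma^2(h)+2k^2\eta_n\tau_n^4.
\end{equation*}
Since $k\tau_n$ stays bounded,
\begin{equation}\label{L2}
\limsup_{n\to\infty}\EE|e^{i\ZZ_n(h)}-1|^2\le\int h^2\dd\mu.
\end{equation}
Approximating in $L_2(\mu)$ by members of $C_0$, we conclude that $\varphi_n(f)\to\varphi(f)$ for every bounded Borel function $f$. All such functions therefore satisfy the CLT.

Let $\nu=(P+\mu)/(1+\mu(\RR^d))$ and $b=2(1+\mu(\RR^d))^{1/2}$. Put $D=(\ZZ_n(\psi_{\kk,\jj})/b)_\jj$ and $W=(\ZZ(\psi_{\kk,\jj})/b)_\jj$. By (\ref{mu}), (\ref{pou}) and Jensen's inequality,
\begin{equation*}
{\rm Var}\langle u,W\rangle\le\frac14\sum_\jj u_\jj^2\int\psi_{\kk,\jj}\dd\nu.
\end{equation*}
So the covariance matrix of $W$ has trace at most $1/4$ and largest eigenvalue at most $2^{-|\kk|}$. By Lemma \ref{compare}, the sum in (\ref{tail}) is at most
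\begin{equation*}
CK_n^d\,\eta_n^{1/a_p}+C\sum_{|\kk|>m}2^{-|\kk|/a_p}.
\end{equation*}
The first term tends to zero by (\ref{eta}), and Lemma \ref{chain} completes the proof.

\subsection*{Proof of Theorem \ref{sharp}.}

The sequence is assembled from long blocks. Half of the points of a block are drawn from a slightly perturbed density, whose distribution function has logarithmic peaks at random places. The other half are stratified, and this cancels the covariances created by the perturbation.\\

\noindent\emph{Step 1: one block.} Let $N$ be a large perfect square, $\Lambda=N^d$, $L=\Lambda^{100}$ and $1\le J\le N$. Split $(0,1]^d$ into the cubes $C_v=\prod_l(v_l/N,(v_l+1)/N]$, where $v\in\{0,\ldots,N-1\}^d$. Let $H_d$ be the $d$-fold tensor power of the matrix $H$ of Lemma A, and define
\begin{equation*}
w_u(x)=\Lambda H_d(v,u)-1,\qquad x\in C_v.
\end{equation*}
Then $\int w_u=0$ and $|w_u|\le\Lambda+1$. Let $f$ be bounded with $\int f=0$, let $f_v$ be its average on $C_v$, and put $V=\Lambda^{-1}\sum_vf_v^2$. We have $\int fw_u=\sum_vf_vH_d(v,u)$. For a uniformly distributed index $U$, Lemma A therefore gives
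\begin{equation}\label{mom}
\EE\Big(\int fw_U\Big)^2=V,\qquad\EE\Big(\int fw_U\Big)^4\le C\|f\|_\infty^4.
\end{equation}
Take independent copies $U_1,\ldots,U_J$ of $U$ and independent random signs $\xi_j$, and set
\begin{equation*}
w=\frac1{\sqrt J}\sum_{j=1}^J\xi_jw_{U_j},\quad R=\Big\lfloor\frac L{2\Lambda}\Big\rfloor,\quad L_0=L-R\Lambda,\quad\theta^2=\frac{R\Lambda}{L_0(L_0-1)}.
\end{equation*}
For large $N$ we have $1/L\le\theta^2\le3/L$ and $\theta|w|\le L^{-2/5}$.

We generate points $y_1,\ldots,y_L$ as follows. Given $w$, the first $L_0$ points, called \emph{free}, are independent with density $1+\theta w$. The others form $R$ \emph{groups}, independent of each other and of everything else. Each group consists of one uniform point from each cube $C_v$, listed in random order. Every $y_r$ is uniformly distributed. For $r\ne r'$ we have $\EE f(y_r)f(y_{r'})=\chi(r,r')V$, where
\begin{equation*}
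\chi(r,r')=\begin{cases}\theta^2&\text{if both points are free,}\\-1/(\Lambda-1)&\text{if they are in the same group,}\\0&\text{otherwise.}\end{cases}
\end{equation*}
By the choice of $\theta$,
\begin{equation}\label{chi}
\sum_{r\ne r'}\chi(r,r')=0,\qquad\max_r\sum_{r'\ne r}|\chi(r,r')|\le3.
\end{equation}
A \emph{block} is the list of these $L$ points in uniformly random order. We call $r$ the \emph{role} of the position at which $y_r$ is placed. A block is exchangeable, so (\ref{chi}) and polarization show that its entries are pairwise independent.\\

\noindent\emph{Step 2: the sequence.} Let $N_1,N_2,\ldots$ be squares of primes with $N_{m+1}\ge N_m^{100}$. In case (a), put $\varepsilon_m=(\log N_m)^{-d}$ and $J_m=1$. In case (b), choose $\beta\in(0,1)$ with $4\beta+(1-\beta)a_p\ge a$, and put $\varepsilon_m=(\log N_m)^{-\beta}$ and $J_m=\lceil(\log N_m)^{(1-\beta)a_p}\rceil$. In both cases,
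\begin{equation}\label{par}
\varepsilon_m^4/J_m\le(\log N_m)^{-a},\qquad\varepsilon_mJ_m^{1/2-1/p}(\log N_m)^d\ge1/2.
\end{equation}
We take $N_1$ so large that Step 1 applies for every $m$ and $\varepsilon_0:=1-\sum_{m\ge1}\varepsilon_m\ge1/2$.

For $m\ge1$, the component $Y^{(m)}$ is a concatenation of independent blocks with parameters $N_m,J_m$ and length $L_m$, shifted by a uniform element of $\{0,\ldots,L_m-1\}$. The component $Y^{(0)}$ is an i.i.d.\ uniform sequence. The labels $I_i$ are i.i.d.\ with $\PP(I_i=m)=\varepsilon_m$. All these sequences are independent, and we set
\begin{equation*}
X_i=Y_i^{(I_i)}.
\end{equation*}
This sequence is stationary. Its terms are uniform and pairwise independent, even conditionally on the labels and shifts.

For $m\ge1$, $Y^{(m)}$ is a factor of a tower of constant height $L_m$ over a Bernoulli shift. This tower is ergodic and its eigenvalues are the $L_m$-th roots of unity. As the $L_m$ are pairwise coprime, the product of all the towers and the two i.i.d.\ sequences is ergodic. Hence so is $(X_i)$.\\

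\noindent\emph{Step 3: the rate.} Let $\int f=0$, $\|f\|_\infty\le2$ and $\sigma^2=\int f^2$. We claim that for all real $t$, with $C$ independent of $f$,
\begin{equation}\label{cf}
\big|\EE e^{it\GG_n(f)}-e^{-t^2\sigma^2/2}\big|\le\frac{Ct^4e^{-t^2\sigma^2/8}}{(\log n)^a}+\frac{C(1+|t|^3)}{n^{1/25}}.
\end{equation}

Consider a component with $L_m>n^{10}$. The probability that two of its first $n$ terms belong to one group is at most $n^2N_m^d/L_m$. Otherwise these terms are conditionally independent, with densities within $L_m^{-2/5}$ of $1$. We may therefore replace all such components by i.i.d.\ uniform sequences, at a total cost $O(n^{-2})$ in total variation.

At most one $m$ satisfies $n^{1/10}<L_m\le n^{10}$. We call this component \emph{active} and drop its index. If there is none, the terms below that refer to it are absent. A position $i\le n$ is \emph{used} if its label is the active one. For an active block $B$, let $l_B$ be the number of its positions in $\{1,\ldots,n\}$, let $n_B$ be the number of its used free positions, and let $w_B$ be its function $w$. Let $\mathcal F$ be generated by the labels, the shifts and the roles in the active blocks.

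Given $\mathcal F$ and all $w_B$, the sum $\sum_{i\le n}f(X_i)$ splits into independent pieces. These come from blocks of length at most $n^{1/10}$, from active groups and from single points. Each piece has at most $n^{1/10}$ terms, so their third absolute central moments add up to $O(n^{6/5})$. The conditional mean of $\GG_n(f)$ is
\begin{equation*}
M=\frac\theta{\sqrt n}\sum_Bn_B\int fw_B.
\end{equation*}
Its conditional variance is $s_0^2+O(L^{-2/5})$, where
\begin{equation*}
s_0^2=\sigma^2-\frac{V}{n(\Lambda-1)}\sum_Bg_B
\end{equation*}
and $g_B$ counts the ordered pairs of distinct used positions of $B$ that lie in a common group. The number $s_0^2$ is a sum of variances, to which each position with label $0$ contributes $\sigma^2/n$. Hence $s_0^2\ge\sigma^2/4$ outside an event of probability $O(1/n)$. Lyapunov's bound for characteristic functions gives
\begin{equation}\label{one}
\big|\EE e^{it\GG_n(f)}-\EE e^{itM-t^2s_0^2/2}\big|\le Cn^{-1/25}(1+|t|^3).
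\end{equation}

Given $\mathcal F$, the variable $M$ is a sum of independent symmetric terms, $J$ for each block. By (\ref{mom}), its variance is $s_1^2=\theta^2V\sum_Bn_B^2/n$, and the fourth moments of the terms add up to at most $\Gamma=C\sum_Bn_B^4/(JL^2n^2)$. Comparing characteristic functions factor by factor, we get
\begin{equation}\label{two}
\big|\EE(e^{itM}\mid\mathcal F)-e^{-t^2s_1^2/2}\big|\le\min(2,\ t^4\Gamma).
\end{equation}
Given the shifts, $n_B$ is at most a binomial variable with parameters $l_B$ and $\varepsilon$, so its fourth moment is at most $C(\varepsilon^4l_B^4+l_B)$. Since $l_B^3\le nL^2$ and $\sum_Bl_B=n$, we obtain from (\ref{par}) and $\log N\ge c\log n$ that
\begin{equation}\label{three}
\EE\Gamma\le C(\varepsilon^4/J+1/n)\le C(\log n)^{-a}.
\end{equation}

It remains to compare $s_0^2+s_1^2$ with $\sigma^2$. We have
\begin{equation*}
s_0^2+s_1^2-\sigma^2=\frac Vn\sum_BT_B+O(1/L),
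\end{equation*}
where $T_B$ is the sum of $\chi(r,r')$ over the ordered pairs of distinct roles of the used positions of $B$. Given the labels and shifts, the $T_B$ are independent, and they are centered by (\ref{chi}). Also by (\ref{chi}), replacing one used role by an unused one changes $T_B$ by at most $12$. Reveal the used roles one at a time. Two possible outcomes of a step can be coupled, by a transposition of roles, so that the final sets of used roles differ in at most one element. The martingale differences are thus bounded by $12$, and the conditional variance of $T_B$ is at most $Cl_B$. Consequently,
\begin{equation}\label{four}
\EE|s_0^2+s_1^2-\sigma^2|\le Cn^{-1/10}.
\end{equation}

Combining (\ref{one})--(\ref{four}) with the lower bound on $s_0^2$ proves (\ref{cf}). By scaling, this gives the CLT at rate $(\log n)^{-a}$ for every bounded $f$, uniformly on bounded sets. For $\sigma>0$, the bound in the Kolmogorov distance follows from Esseen's smoothing inequality on $|t|\le n^{1/100}$. For $|t|\le1/n$ one uses instead that the left side of (\ref{cf}) is at most $t^2\sigma^2$, both laws having mean $0$ and variance $\sigma^2$.\\

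\noindent\emph{Step 4: failure of tightness.} Take $n=L_m$, let $m\to\infty$, and drop the index $m$. Let $B$ be the first block of this component with $l_B\ge L/2$, and let $\xi_j,U_j,w$ be its variables. With probability tending to one, all coordinates of the $U_j$ lie in $[N^{3/4},N-N^{3/4}]$ and the $U_j$ are at distance at least $N^{3/4}$ from each other. We work on this event. Let $A_u=\prod_l(u_l/N,\ u_l/N+N^{-1/2}]$ and
\begin{equation*}
g=J^{-1/p}\sum_{j=1}^J\xi_j1_{A_{U_j}}.
\end{equation*}
Then $\int g^2\le JN^{-d/2}\to0$. By the expansion in Lemma A, the integral of $w_{U_j}$ over $A_{U_j}$ is $(1+o(1))(\log N/(2\pi))^d$. In case (b), its integral over $A_{U_i}$, $i\ne j$, is $O(N^{-1/4})$. Hence (\ref{par}) gives
\begin{equation*}
\varepsilon\int gw\ge c\,\varepsilon J^{1/2-1/p}(\log N)^d\ge c.
\end{equation*}

Condition on the labels, the shifts, the roles in $B$ and the variables $\xi_j,U_j$. Then $g$ is fixed. The used free points of $B$ have density $1+\theta w\le2$, all other $X_i$ are uniform, and the $g(X_i)$ are pairwise nonpositively correlated. So $\GG_n(g)$ has conditional mean $n_B\theta L^{-1/2}\int gw$ and conditional variance at most $2\int g^2$.

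Given the shifts, $n_B$ is a sum of nonpositively correlated indicators with mean at least $\varepsilon L/4\to\infty$. Thus $n_B\ge\varepsilon L/5$ with probability tending to one. Since $\theta\ge L^{-1/2}$, there is $c>0$ such that
\begin{equation}\label{fail}
\PP\{\GG_n(g)\ge c\}\to1.
\end{equation}

By Step 3, a tight weak limit of $\GG_n$ would be Gaussian with variances ${\rm Var}f(X_1)$. Then $\GG_n$ would be asymptotically equicontinuous for the $L_2(P)$ distance, see Van der Vaart and Wellner (1996, Example 1.5.10). In case (b), both $g/4$ and $0$ belong to $\V_p$, so (\ref{fail}) rules this out. In case (a), $\pm g$ is the indicator of a cube, and $\GG_n(g)$ is a signed sum of $2^{d-1}$ increments $\GG_n(t)-\GG_n(t')$ with $|t-t'|=N^{-1/2}$. So (\ref{fail}) rules it out for the classical process, and hence also for $\V_1$.

\subsection*{Proof of Theorem \ref{boot}.}

Choose $B$ with $m_n\le B^2n$, and put $\mathbb Y_n=\GG_n^*+B\GG_n$. Then $\mathbb Y_n=B\sqrt n\,(Q_n-P)$, where $Q_n$ is a mixture of $P_n^*$ and $P_n$. So $\mathbb Y_n$ satisfies A1. For a test function $f$ and $|t|\le1$, (\ref{bootrate}) and the rate for $Bf$ give
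\begin{equation*}
\EE e^{it\mathbb Y_n(f)}=\EE\big[e^{it\GG_n(Bf)}\,\EE^*e^{it\GG_n^*(f)}\big]=e^{-t^2(1+B^2)\sigma^2(f)/2}+O(\rho_n).
\end{equation*}
This applies to all multiples of $f$, so $\mathbb Y_n$ satisfies the assumptions of the same theorem as $\GG_n$. We can use the same $\nu$ for both. In the case of Theorem \ref{cont}, we choose $\mu$ so that (\ref{mu}) holds for $(1+B^2)\sigma^2$.

Apply (\ref{approx}) and (\ref{tail}) to $\mathbb Y_n$ and to $\GG_n$. We obtain random variables $R_{n,m}$ with
\begin{equation*}
\sup_{g\in\V_p}|\GG_n^*(g-\Pi_mg)|\le R_{n,m},\qquad\lim_{m\to\infty}\limsup_{n\to\infty}\EE\min(R_{n,m},2)=0.
\end{equation*}
Let $\GG^{(m)}$ be the weak limit of $\GG_n\circ\Pi_m$. By the triangle inequality,
\begin{equation*}
d_{BL}^*(\GG_n^*,\GG)\le\EE^*\min(R_{n,m},2)+d_{BL}^*(\GG_n^*\circ\Pi_m,\GG^{(m)})+d_{BL}(\GG^{(m)},\GG).
\end{equation*}
The last term tends to zero as $m\to\infty$, by the proof of Lemma \ref{chain}.

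It remains to show that the middle term tends to zero in probability for fixed $m$. This is a finite dimensional statement. It follows from L\'evy's continuity theorem, applied along subsequences, once we know that $\EE|\EE^*e^{i\GG_n^*(f)}-\varphi(f)|\to0$ for each linear combination $f$ of the $\psi_{\kk,\jj}$. In the case of Theorem \ref{holder}, $f$ is a test function and this is (\ref{bootrate}). In the case of Theorem \ref{cont}, (\ref{L2}) for $\mathbb Y_n$ and $\GG_n$ gives
\begin{equation*}
\limsup_{n\to\infty}\EE|e^{i\GG_n^*(h)}-1|^2\le C\int h^2\dd\mu
\end{equation*}
for all bounded Borel $h$. Approximating $f$ in $L_2(\mu)$ by members of $C_0$ completes the proof.

\appendix
\section{Appendix}

The following properties of the cyclic Hilbert matrix are classical. We derive them from the theorem of M.~Riesz (1928) that convolution with the sequence $1/(k+\frac12)$, indexed by the integers, is bounded on $\ell_4$.\\

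\noindent{\bf Lemma A.}
{\em For $N\ge2$ and $0\le u,v<N$, let
\begin{equation*}
H(v,u)=\frac1N+\frac1N\cot\frac{\pi(v-u+1/2)}N.
\end{equation*}
The matrix $H$ is orthogonal, and its rows and columns sum to one. Uniformly in $u$ and $v$,
\begin{equation*}
H(v,u)=\sum_{k=-1}^1\frac1{\pi(v-u+kN+1/2)}+O(1/N).
\end{equation*}
The operator norms of $H$ and its transpose on $\ell_4$ are bounded independently of $N$, and so are those of their $d$-fold tensor powers.}\\

\begin{proof}
Summing a geometric series gives
\begin{equation*}
H(v,u)=\frac1N+\frac1N\sum_{j=1}^{N-1}\big(-ie^{i\pi j/N}\big)e^{2\pi ij(v-u)/N}.
\end{equation*}
So $H$ is a real circulant matrix whose eigenvalues have modulus one, and the constant vector has eigenvalue $1$. This proves the first statement. The expansion holds because $\pi\cot(\pi y)-\sum_{k=-1}^1(y+k)^{-1}$ is bounded on $(-1,1)$. Each of its three main terms is a multiple of a submatrix of Riesz's convolution matrix, and an $N\times N$ matrix with entries $O(1/N)$ has bounded norm on $\ell_4$. The same applies to the transpose. For tensor powers, apply the bound in one coordinate at a time.
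\end{proof}

\end{document}
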